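# Sharp information bounds for conditional maximum likelihood estimators of the negative binomial dispersion

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust estimators for the negative binomial distribution can be obtained by rejecting the observations outside a window and maximizing the conditional likelihood of the rest. Without rejection, the likelihood is unimodal for every sample. We ask what fraction of the information on the dispersion can be discarded before saddle points become possible. The answer is one third.

We first prove that, for every sample, the observed information on the dispersion at the maximum likelihood estimate is at least one third of the expected information. This constant is sharp. We deduce that, for any window, the conditional profile likelihood is unimodal on every interval where the efficiency exceeds $2/3$. Saddle points occur at efficiencies arbitrarily close to $2/3$. Finally, every bounded window with at least five points admits a sample whose conditional likelihood has a local maximum but no global one.

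## 1 Introduction

The negative binomial (NB) distribution is a standard model for overdispersed counts, but a few outliers can ruin its maximum likelihood (ML) estimator. Amiguet, Marazzi, Valdora and Yohai (2017) proposed to select a window of acceptable responses by means of a robust initial fit, and then to compute a conditional maximum likelihood (CML) estimator from the observations in the window. They maximize the conditional likelihood with a local optimizer, and they report that it diverged for a few contaminated samples. It is therefore natural to ask what conditioning does to the shape of the likelihood.

For a complete sample without covariates, the shape is known. Anscombe (1950) conjectured that the likelihood equations have one solution when the sample variance exceeds the mean, and none otherwise. This was proved by Simonsen (1976, 1980) and by Levin and Reeds (1977). Later treatments and algorithms are given by Dai et al. (2013) and Yang et al. (2024). The result is qualitative. It shows that the observed information at the solution is nonnegative, but it gives no margin against which a loss of information could be measured.

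Under the model, observed and expected information agree in large samples (Efron and Hinkley, 1978). A robust procedure, however, is meant for samples that do not follow the model. Moreover, truncation can destroy the existence of a maximum even in the normal case (del Castillo, 1994; Cuesta-Albertos et al., 2008).

In this paper we determine the margin exactly. Whatever the sample, the observed information on the dispersion is at least one third of the expected information. To our knowledge, no positive constant was previously available. We then complete a truncated sample with the fitted frequencies of the rejected values, a device due to Hartley (1958), and argue as in the missing information principle (Louis, 1982). This gives a sharp efficiency threshold for the CML estimator, valid for all windows.

Section 2 describes the model and the estimators. Section 3 states the information bounds and their consequence for uniqueness. Section 4 treats bounded windows, and Section 5 discusses the scope of the results. The proofs are in three appendices.

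## 2 The model

We consider the NB distribution with mean $\mu>0$ and variance $\mu+\alpha\mu^2$, without covariates. For $\alpha>0$ put
$$k=1/\alpha,\qquad q=\frac{\alpha\mu}{1+\alpha\mu},\qquad g=1-q .$$
Then $\mu=kq/g$, and the probability function is
$$f(y)=\frac{k(k+1)\cdots(k+y-1)}{y!}\,g^kq^y,\qquad y=0,1,2,\dots$$
The limit $\alpha=0$ is the Poisson distribution. We will use the functions
$$s(y)=\sum_{j=0}^{y-1}\frac1{k+j},\qquad r(y)=\sum_{j=0}^{y-1}\frac1{(k+j)^2}.$$

Amiguet et al. (2017) retain an observation when its randomized quantile residual lies between two cutoffs. Given the initial fit and the cutoffs, a value $y$ is thus retained with some probability $w(y)$. The function $w$ is positive exactly on an interval of integers $l\le y\le u\le\infty$, and it equals one there except possibly at the endpoints. We call such a function a *window*, and we hold it fixed during the maximization. In Section 3 we allow any $w$ with values in $[0,1]$ that is positive at three or more points.

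Let $\pi=\sum_y w(y)f(y)$. We write $E$ for expectation under $f$ and $E_w$ for expectation under $wf/\pi$. The CML estimator maximizes
$$\mathcal L=E_G\log\{w(Y)f(Y)/\pi\},$$
where $G$ is the empirical distribution of the retained observations. The modified CML estimator of the same authors has this form too, with $G$ giving $y_i$ a mass proportional to $w(y_i)$. Our results apply to both.

Differentiating with respect to $\log q$ and $k$ gives the likelihood equations
$$E_GY=E_wY,\qquad E_Gs=E_ws. \tag{1}$$
By a *solution* we mean a solution of (1) with $0<k<\infty$ and $0<q<1$. In the coordinates $(k,\log q)$, minus the Hessian of $\mathcal L$ is the covariance matrix of $(s,Y)$ under $wf/\pi$, with $E_Gr-E_wr$ added to its first diagonal entry. After eliminating $\log q$, the expected and the observed information on $k$ are therefore
$$I_w=\min_\beta\operatorname{Var}_w(s-\beta Y),\qquad J_w=I_w+E_Gr-E_wr. \tag{2}$$
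A solution is a strict local maximum if $J_w>0$ and a saddle point if $J_w<0$. At a solution, the ratio $J_w/I_w$ is the same whether $k$ or $\alpha$ is used as parameter.

When $w\equiv1$ we omit the subscript. Differentiating $\sum_yf(y)=1$ gives $Es=-\log g$, $\operatorname{Var}s=Er$ and $\operatorname{Cov}(s,Y)=q/g$. Since $\operatorname{Var}Y=kq/g^2$,
$$I=Er-q/k,\qquad J=E_Gr-q/k. \tag{3}$$
We define the *efficiency* of $w$ at $(\mu,\alpha)$ by
$$\operatorname{eff}(\mu,\alpha)=\frac{\pi I_w}{I}
=\frac{\min_{\beta_0,\beta_1}E[w(Y)(s-\beta_0-\beta_1Y)^2]}{\min_{\beta_0,\beta_1}E[(s-\beta_0-\beta_1Y)^2]} . \tag{4}$$
This is the fraction of the information on the dispersion that the conditional likelihood retains. It does not involve $G$.

## 3 Information bounds

### 3.1 The unconditional likelihood

The main result is the following inequality, proved in Appendix A.

**Theorem 1.** *Let $G$ be any distribution on the nonnegative integers with finite mean, and let $w\equiv1$. At a solution of (1),*
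$$J\ge \tfrac13\,I .$$
*The constant $1/3$ cannot be increased, even for samples that contain only zeros and twos.*

Thus the standard error of $\hat\alpha$ based on the observed information never exceeds $\sqrt3$ times the one based on the expected information.

**Remark 1.** The origin of the constant can be seen at the Poisson boundary. Suppose that a sample has mean and variance both equal to $m$. The profile log-likelihood is, up to a constant,
$$E_G\sum_{j<Y}\log(1+j\alpha)-(m+1/\alpha)\log(1+\alpha m).$$
It is stationary at $\alpha=0$, where the expected information on $\alpha$ is $m^2/2$. Differentiating twice, we find that the ratio of observed to expected information is
$$\frac13+\frac{2}{3m^2}\,E_G[Y(Y-1-m)^2].$$
Theorem 1 shows that no positive dispersion is less favorable than this boundary case.

### 3.2 The conditional likelihood

The next theorem and its corollary are proved in Appendix B.

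**Theorem 2.** *For every $w$ and every sample, a solution of (1) satisfies*
$$\pi J_w\ge\left(\operatorname{eff}-\tfrac23\right)I. \tag{5}$$
*In particular, every solution with efficiency greater than $2/3$ is a strict local maximum. For every $\varepsilon>0$, there are a window and a sample for which (1) has a saddle point with efficiency greater than $2/3-\varepsilon$.*

Let $m=E_GY$. For fixed $\alpha$, the function $\mathcal L$ is strictly concave in $\log q$. Hence at most one value $\mu=\mu_m(\alpha)$ satisfies $E_wY=m$, and this value maximizes $\mathcal L$ over $\mu$.

**Corollary.** *Let $\mathcal A\subset(0,\infty)$ be an interval on which $\mu_m(\alpha)$ exists and $\operatorname{eff}(\mu_m(\alpha),\alpha)>2/3$. Then, for every sample with $E_GY=m$, there is at most one solution with $\alpha\in\mathcal A$. If it exists, it is the unique maximizer of $\mathcal L$ over $\mu>0$, $\alpha\in\mathcal A$.*

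*Moreover, let $w_n\to1$ pointwise and let $B>1$. For all large $n$, the hypothesis holds with $w=w_n$ and $\mathcal A=(0,B]$, simultaneously for all $m\in[1/B,B]$.*

Given the window, the hypothesis depends on the data only through $m$, so it can be checked before the optimization starts. The second statement covers cutoffs that tend to $0$ and $1$ while the initial fit converges. This is the behavior of the adaptive cutoffs of Amiguet et al. (2017) under the model.

**Remark 2.** Inequality (5) also bounds the sensitivity of the estimator. Adding an infinitesimal mass to $G$ at $y$ changes $\hat k$ at the rate
$$\{s(y)-E_ws-\beta(y-m)\}/J_w,$$
where $\beta$ is the minimizer in (2). The influence function at the fitted model has $I_w$ in place of $J_w$. When $\operatorname{eff}>2/3$, the actual influence is therefore at most $\operatorname{eff}/(\operatorname{eff}-2/3)$ times the nominal one. For ML this factor is $3$.

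## 4 Bounded windows

A bounded window loses almost all the information when $\mu$ is very large. The following theorem, proved in Appendix C, shows that unrestricted uniqueness fails however wide the window is.

**Theorem 3.** *Let $w$ be positive exactly on $\{l,\dots,u\}$, where $l+4\le u<\infty$. There is a sample for which (1) has exactly two solutions, a strict local maximum and a saddle point, and for which $\mathcal L$ has no global maximum, even if $\alpha=0$ is allowed. Values above the local maximum are reached along a path on which $\mu\to\infty$.*

A small example shows a similar competition, with the local maximum on the boundary. Let $w$ be the indicator of $\{0,\dots,8\}$. Take one observation equal to $0$, thirty-four equal to $7$ and seven equal to $8$. The mean is $7$ and the variance is $4/3$.

The truncated Poisson fit has $\mu\approx12.6$ and variance approximately $1.385$. The derivative of the profile likelihood at $\alpha=0$ is half the sample variance minus half the fitted variance. It is negative, so this fit is a local maximum. Its total log-likelihood is about $-59.16$.

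On the other hand, for $k=7$ and $\mu\to\infty$ the conditional probabilities tend to $\binom{y+6}{y}/6435$, and the log-likelihood tends to about $-59.04$.

## 5 Discussion

The classical uniqueness theorem holds with a margin of exactly one third of the information, and a rejection rule of any shape can use up this margin. The threshold $2/3$ is sharp within the windows of Amiguet et al. (2017). In our extremal example, the only observations rejected are a fraction of the zeros.

The threshold calls for fairly wide windows. For comparison, the familiar cutoffs $\pm2.5$ retain about two thirds of the information on a normal variance. The fit to 32 hospital stays in Amiguet et al. (2017) has efficiency of roughly $0.4$, so Theorem 2 does not apply to it. A low efficiency does not imply that a given sample has several solutions. The samples in Theorem 3, for instance, are concentrated near the upper cutoff.

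The restriction to models without covariates cannot simply be removed. Take two groups with separate means and a common $\alpha$. Let the first consist of many copies of an overdispersed sample with ML estimate $\hat\alpha$, and let the second consist of a single count $y$. By Stirling's formula, the second group contributes $-\log y+O(1)$ to the profile log-likelihood at $\hat\alpha/2$ and at $\hat\alpha$, and $-\frac12\log y+O(1)$ at $0$. With enough copies, and then $y$ large enough, the profile is lower at $\hat\alpha/2$ than at both $0$ and $\hat\alpha$. It thus has a local minimum although nothing was rejected.

# Appendices

## A Proof of Theorem 1

Until the last subsection, $k$ is fixed. We use Chebyshev's covariance inequality in the following form: multiplying the weights of an average by a positive increasing function cannot decrease the average of a nondecreasing function. In particular, the ratio of two power series with positive coefficients is nonincreasing if the ratio of their coefficients is.

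### A.1 Reduction to a single count

Let $v(t)=k/(k+t)$. For an integer $x\ge0$ put
$$\sigma_x=\frac1{x+1}\sum_{j=0}^xv(j),\qquad \rho_x=\frac1{x+1}\sum_{j=0}^xv(j)^2 .$$
If $G$ has mean $\mu$, let $X$ have the distribution $P(X=x)=(x+1)G(x+1)/\mu$. Then
$$\mathbb E\sigma_X=\frac k\mu E_Gs,\qquad \mathbb E\rho_X=\frac{k^2}\mu E_Gr. \tag{6}$$

We compute these two quantities for $G=f$. Fisher's (1941) series is
$$Er=\operatorname{Var}s=\frac1k\sum_{j\ge1}\frac{b_jq^j}j,\qquad b_1=1,\quad b_{j+1}=\frac{j\,b_j}{k+j}.$$
To check it, keep $q$ fixed and indicate the value of $k$ by a subscript. Euler's transformation gives $\sum_yf_{k+\epsilon}f_{k+\epsilon'}/f_k={}_2F_1(-\epsilon,-\epsilon';k;q)$, and the series is the mixed derivative at $\epsilon=\epsilon'=0$.

Hence, for $G=f$, the quantities in (6) are
$$\varphi(g)=\frac{-g\log g}{1-g}=\int_0^1\frac{g\,dt}{g+qt}=1-\sum_{j\ge1}\frac{q^j}{j(j+1)}$$
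and
$$R(q)=g\sum_{j\ge1}\frac{b_jq^{j-1}}j=g+gqM(q),\qquad M(q)=\sum_{j\ge2}\frac{b_jq^{j-2}}j .$$
We have $\varphi'(g)=\sum_{j\ge2}q^{j-2}/j$. So $\varphi$ is an increasing concave bijection of $(0,1]$ onto itself, and $\varphi(g)=g+gq\varphi'(g)$.

For a general $G$, equations (1), (3) and (6) give
$$\mathbb E\sigma_X=\varphi(g),\qquad J=\frac\mu{k^2}(\mathbb E\rho_X-g),\qquad I=\frac\mu{k^2}\,gqM(q). \tag{7}$$
Define $\Theta$ on $(0,1]$ by $\Theta(\varphi(g))=\frac23g+\frac13R(1-g)$. We must prove that $\mathbb E\rho_X\ge\Theta(\mathbb E\sigma_X)$.

The function $\Theta$ is convex. Indeed, $\varphi^{-1}$ is convex. Also
$$1-R(q)=\sum_{j\ge1}\frac{(b_j+kb_{j+1})\,q^j}{j(j+1)},$$
and $b_j+kb_{j+1}$ decreases in $j$. Thus $dR/d\varphi$ is nonincreasing in $q$, hence nondecreasing in $\varphi$.

By Jensen's inequality, it is enough to prove
$$\rho_x\ge\Theta(\sigma_x)\qquad\text{for every integer }x\ge0. \tag{8}$$
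Both sides equal $1$ when $x=0$. From now on we fix $x\ge1$ and write
$$h=v(x),\qquad p=1-h,\qquad\text{so that } x=kp/h .$$

### A.2 Two lemmas

Let $\eta(z)=z\coth z-1$ for $z>0$. Writing $\sinh^2z=\sum_{j\ge1}a_jz^{2j}$, where $a_1=1$ and all $a_j>0$, we find
$$\frac{z\eta'(z)}{\eta(z)}=1+\frac{\sinh^2z-z^2}{z\sinh z\cosh z-\sinh^2z}
=1+\frac{\sum_{j\ge2}a_jz^{2j}}{\sum_{j\ge2}(j-1)a_jz^{2j}} .$$
This function is nonincreasing and at most $2$. The first property shows that $\eta(z)/\eta(xz)$ is nondecreasing in $z$. The second is the known Wilker-type inequality $z^2/\sinh^2z+z\coth z\ge2$ (see Neuman and Sándor, 2010). With $g=e^{-2z}$, it reads
$$2\varphi(g)^2+(1+g)\varphi(g)\ge4g. \tag{9}$$

**Lemma 1.** *Let $A=(1+h)/2-\varphi(h)$. Then $A>0$, and there are numbers $1/x\le\lambda_1\le\lambda_2\le1$ such that*
$$\sigma_x=\varphi(h)+\lambda_1A,\qquad \rho_x=h+\lambda_2\,p^2/2 .$$

*Proof.* For a function $F$ on $[0,x]$, let $\bar F=x^{-1}\int_0^xF$, and put
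$$\mathcal DF=\frac1{x+1}\sum_{j=0}^xF(j)-\bar F,\qquad \mathcal TF=\frac{F(0)+F(x)}2-\bar F .$$
The averages of $v$ and $v^2$ over $[0,x]$ are $\varphi(h)$ and $h$. Thus $\mathcal Tv=A$ and $\mathcal Tv^2=p^2/2$, and the numbers in question are $\lambda_i=\mathcal Dv^i/\mathcal Tv^i$.

Take $F_z(t)=e^{-2zt}$. On an interval of length $L$, the mean of its two endpoint values is $1+\eta(Lz)$ times its average. Applying this to $[0,x]$ and to the unit intervals, we obtain
$$\mathcal TF_z=\bar F_z\,\eta(xz)>0,\qquad
\lambda(z):=\frac{\mathcal DF_z}{\mathcal TF_z}=\frac{1+x\,\eta(z)/\eta(xz)}{x+1}.$$
The function $\lambda$ is nondecreasing, with limits $1/x$ at $0$ and $2/(x+1)\le1$ at infinity. Finally,
$$v^i=(2k)^i\int_0^\infty z^{i-1}e^{-2kz}F_z\,dz,\qquad i=1,2 .$$
Hence $A>0$, and $\lambda_i$ is the average of $\lambda(z)$ with weights $z^{i-1}e^{-2kz}\,\mathcal TF_z$. Chebyshev's inequality gives $\lambda_1\le\lambda_2$. ∎

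**Lemma 2.** $R(p)\le\rho_x$.

*Proof.* Write $v_j=v(j)$. We first show that the polygon through the points $(v_j,\rho_j)$, $j\ge0$, is concave. Its slope between $v_j$ and $v_{j-1}$ is $S_j/T_j$, where
$$S_j=\sum_{i=1}^ji\,(v_{i-1}^2-v_i^2),\qquad T_j=\frac{k\,j(j+1)}{(k+j-1)(k+j)} .$$
Since $v_j$ decreases, we need this slope to increase with $j$. If $k\le1$, this holds because $S_j$ increases and $T_j$ does not. If $k>1$, put $S_0=T_0=0$. Both sequences then increase, and
$$\frac{S_j-S_{j-1}}{T_j-T_{j-1}}=\frac k{2(k-1)}\left(2-\frac2{k+j}-\frac1{k+j-1}\right)$$
increases with $j$. Therefore so does $S_j/T_j$.

Now let $G$ be the NB distribution with parameters $k$ and $q=p$. The associated variable $X$ is NB with parameters $k+1$ and $p$, and $v(j)P(X=j)=hG(j)$. So $\mathbb Ev(X)=h=v_x$. Jensen's inequality for the polygon gives $R(p)=\mathbb E\rho_X\le\rho_x$. ∎

### A.3 Proof of (8)

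In this subsection, $g=1-q$ is defined by $\varphi(g)=\sigma_x$. Then $g<1$, and $g>h$ by Lemma 1. Put
$$\gamma=g-h,\qquad \delta=\rho_x-h=\lambda_2p^2/2,\qquad \theta=\max(q-h,0),$$
$$\kappa=\kappa(q)=2\varphi'(g)-1=\sum_{j\ge1}\frac{2q^j}{j+2}.$$
Inequality (8) states that $gqM(q)\le3(\delta-\gamma)$. It follows from the two inequalities
$$2\delta/\gamma\ge3+\theta\kappa/2, \tag{10}$$
$$gqM(q)\le\delta+\gamma\theta\kappa/2. \tag{11}$$
We need one numerical value:
$$\kappa(3/4)=\tfrac{32}9\left(\log4-\tfrac34\right)-1\in(1.26,\,1.27).$$

*Proof of (10) for $q\le3/4$.* Define $g_1$ by $\varphi(g_1)=(1+h)/2$. By Lemma 1,
$$\varphi(g)\le(1-\lambda_2)\varphi(h)+\lambda_2\varphi(g_1).$$
Since $\varphi$ is increasing and concave, this gives $\gamma\le\lambda_2(g_1-h)$. Applying (9) at $g_1$, we get $g_1\le(1+h)(2+h)/(7-h)$, that is, $g_1-h\le2p^2/(6+p)$. Therefore
$$2\delta/\gamma\ge3+p/2 .$$
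For $q\le3/4$ we have $q\kappa<1$. Hence $\theta\kappa\le\theta/q\le1-h=p$, and (10) follows.

*Proof of (10) for $q>3/4$.* Let $\chi_h(t)=t/\{h+(1-h)t\}$, and put
$$\omega(h)=\int_0^12(1-t)\chi_h(t)\,dt=\frac{1+h-2\varphi(h)}{(1-h)^2}.$$
Define $\chi_g$ and $\omega(g)$ in the same way. On $[0,1]$ we have $0\le\chi_g\le\chi_h\le1$, so $0<\omega(h)\le1$. Lemma 1 gives $\varphi(g)-\varphi(h)=\lambda_1A\le\omega(h)\delta$.

The function
$$\psi(t)=\frac1{g+qt}-4q(1-t)$$
is nonnegative on $[0,1]$, because $g+qt$ and $q(1-t)$ add up to one. Using the integral form of $\varphi$, we obtain
$$\omega(h)\frac\delta\gamma\ge\frac{\varphi(g)-\varphi(h)}{g-h}=\int_0^1\frac{\chi_h(t)}{g+qt}\,dt
=2q\,\omega(h)+\int_0^1\psi\chi_h\,dt .$$
Dividing by $\omega(h)\le1$ and using $\chi_h\ge\chi_g$,
$$\frac\delta\gamma\ge2q+\int_0^1\psi\chi_g\,dt=2q+\varphi'(g)-2q\,\omega(g).$$
Since $q\,\omega(g)=1-2g\varphi'(g)$, this says that $2\delta/\gamma\ge1+(1+4g)\kappa$.

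As $\theta\le q$, it remains to show that $(5-\frac92q)\kappa\ge2$. At $q=3/4$ the left side exceeds $\frac{13}8\cdot1.26>2$. Moreover,
$$\left(5-\tfrac92q\right)\kappa=\tfrac{10}3q+\sum_{j\ge2}\frac{j-8}{(j+1)(j+2)}\,q^j$$
is increasing on $(0,1)$, since its derivative is at least
$$\tfrac{10}3-\left(1+\tfrac34+\tfrac8{15}+\tfrac5{14}+\tfrac3{14}+\tfrac7{72}\right)>0 .$$

*Proof of (11).* Write $M=M(q)$ and $c=\min(1,2kM)$. Since $q<p$, Lemma 2 gives
$$hpM\le hpM(p)=R(p)-h\le\delta .$$
Lemma 1 gives $\delta\ge p^2/(2x)=hp/(2k)$, so that also $hpM\le2kM\delta$. Thus $hpM\le c\delta$.

Next, $b_j\le1/(k+1)$ for $j\ge2$. Hence $(k+1)M\le\varphi'(g)=(1+\kappa)/2$, and so $M\le(\kappa+1-c)/2$.

Finally, $gq=hp+\gamma(q-h)$. Therefore
$$gqM\le c\delta+(1-c)\gamma\theta/2+\gamma\theta\kappa/2 .$$
By (10), $\gamma\theta/2\le\gamma\le\delta$, and (11) follows. This proves (8), and with it $J\ge I/3$.

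### A.4 Sharpness

Take $x=1$ and let $k\to\infty$, so that $p=1/(k+1)\to0$. The equation $\varphi(g)=\sigma_1=1-p/2$ gives $q=p-p^2/3+O(p^3)$, and $\mu=kq/g\to1$.

Let $G_k$ have mass $\mu/2$ at $2$ and the remaining mass at $0$. Then $X\equiv1$, and $(k,q)$ solves (1) by (6). Since $\rho_1=h+p^2/2$ and $M(q)=p/2+O(p^2)$, equation (7) gives
$$\frac JI=\frac{p^2/2-(p-q)}{gqM(q)}=\frac{p^2/6+O(p^3)}{p^2/2+O(p^3)}\longrightarrow\frac13 . \tag{12}$$

By the implicit function theorem, a solution with nonsingular Hessian persists, and moves continuously, under small changes of $G$ on a fixed finite support. The distributions arising from samples are dense among those with that support. So $G_k$ can be replaced by a sample of zeros and twos. ∎

## B Proofs of Theorem 2 and the Corollary

*Proof of (5).* Given a solution, define the completed distribution
$$G'(y)=\pi G(y)+\{1-w(y)\}f(y).$$
It has total mass one and finite mean. For each of the functions $F=Y,s,r$,
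$$E_{G'}F-EF=\pi(E_GF-E_wF).$$
Thus the same $(k,q)$ solves the unconditional equations for $G'$. Let $J'$ be the corresponding observed information. By (2) and (3),
$$\pi J_w=\pi I_w+E_{G'}r-Er=(\operatorname{eff}-1)I+J' . \tag{13}$$
Theorem 1 gives $J'\ge I/3$, which proves (5).

*Sharpness.* The ratio (4) does not change if $s$ is replaced by
$$\tilde s(y)=ky-k^2s(y)=\sum_{j<y}\frac j{1+j\alpha}.$$
With this replacement it extends continuously to $\alpha=0$, where $\tilde s(y)=y(y-1)/2$.

Consider the window with $w(0)=t\in(0,1)$ and $w(y)=1$ for $y\ge1$. The first three orthonormal polynomials of the Poisson distribution with mean $1$ are $1$, $y-1$ and $(y^2-3y+1)/\sqrt2$. Let $\mathbf c=(1,-1,1/\sqrt2)^{\mathrm T}$ be their values at $0$, and put $\zeta=(1-t)e^{-1}$. Their Gram matrix under $wf$ is the identity minus $\zeta\mathbf c\mathbf c^{\mathrm T}$. The efficiency is the ratio of its leading minors of orders three and two:
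$$\operatorname{eff}(1,0)=\frac{1-5\zeta/2}{1-2\zeta}.$$
This decreases in $\zeta$ and equals $2/3$ at $\zeta=2/7<e^{-1}$. Choose $t$ so that it lies in $(2/3-\varepsilon,\,2/3)$.

Take $(k,q)$ and $G_k$ from A.4. Since $G_k(0)\to1/2>e^{-1}$, the formula $G=\{G_k-(1-w)f\}/\pi$ defines a distribution on $\{0,2\}$ for large $k$. Its completion is $G_k$, so $(k,q)$ solves (1). By (12) and (13),
$$\pi J_w/I\longrightarrow\operatorname{eff}(1,0)-2/3<0 .$$
For large $k$ we thus have a saddle point with efficiency above $2/3-\varepsilon$. As in A.4, it persists when $G$ is replaced by a nearby distribution arising from a sample. ∎

*Proof of the Corollary.* On $\mathcal A$ the profile likelihood is a smooth function of $k$. Its critical points are the solutions of (1), and at each of them its second derivative is $-J_w<0$. Between two such points there would be a local minimum, which is impossible. So there is at most one critical point. If there is one, the profile is strictly increasing before it and strictly decreasing after it.

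For the second statement, let
$$K=\{(\mu,\alpha):1/(2B)\le\mu\le2B,\ 0\le\alpha\le B\}.$$
Since $EY^5$ is bounded on $K$, we have $E[(1+Y^4)\{1-w_n(Y)\}]\to0$ uniformly on $K$. Hence the Gram matrix of $(1,Y,\tilde s)$ under $w_nf$ converges uniformly to the one under $f$, which is continuous and positive definite on $K$. It follows that $\operatorname{eff}\to1$ and $E_{w_n}Y\to\mu$ uniformly on $K$. For large $n$, the intermediate value theorem then gives $\mu_m(\alpha)\in[1/(2B),2B]$ for all $m\in[1/B,B]$ and $\alpha\le B$. ∎

## C Proof of Theorem 3

Put $N=u-l\ge4$, $Z=u-Y$, $\epsilon=1/(k+u-1)$ and $\xi=\epsilon/q$. The conditional probability of $Z=z$ is proportional to
$$c_z\,\xi^z\prod_{j<z}(1-j\epsilon)^{-1},\qquad c_z=\frac{w(u-z)\,u!}{w(u)\,(u-z)!}>0,\qquad 0\le z\le N .$$
The parameter space is $0<\epsilon<\min\{\xi,1/(u-1)\}$. The boundary $\epsilon=0$ corresponds to $\alpha=0$, and the boundary $\epsilon=\xi$ corresponds to $\mu=\infty$.

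We will choose $G$ so that $Z$ has a small mean $d$. The model mean of $Z$ increases in both $\xi$ and $\epsilon$. So the equation $E_wZ=d$ determines a function $\xi(\epsilon,d)$ that decreases in $\epsilon$. It is analytic near $(0,0)$, where $\xi=d/c_1+O(d^2)$. The resulting curve lies in the parameter space exactly for $0<\epsilon<\epsilon_d$, where $\epsilon_d=\xi(\epsilon_d,d)\sim d/c_1$. Every solution of (1) lies on this curve.

Along the curve, the derivative of $\mathcal L$ is
$$\frac{E_GF_\epsilon(Z)-E_wF_\epsilon(Z)}{1-\epsilon},\qquad F_\epsilon(z)=(1-\epsilon)\sum_{j<z}\frac j{1-j\epsilon}.$$
We have $F_\epsilon(0)=F_\epsilon(1)=0$ and $F_\epsilon(2)=1$. Hence $E_wF_\epsilon(Z)=d^2H(\epsilon,d)$, where $H$ is analytic near $(0,0)$ and
$$H(\epsilon,0)=\frac C{1-\epsilon},\qquad C=c_2/c_1^2 .$$
With $A_i=\sum_{j<N}j^i$, we also have
$$F_\epsilon(N)=A_1+(A_2-A_1)\epsilon+(A_3-A_2)\epsilon^2+\cdots$$

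Let $G$ have mass $d^2\beta_2$ at $Z=2$ and mass $d^2\beta_N$ at $Z=N$. Divide the remaining mass between $Z=0$ and $Z=1$ so that the mean is $d$. The derivative of $\mathcal L$ is then $d^2T(\epsilon)/(1-\epsilon)$, where
$$T(\epsilon)=\beta_2+\beta_NF_\epsilon(N)-H(\epsilon,d).$$
Determine $\beta_2$ and $\beta_N$ from the linear equations $T(d^2)=T(2d^2)=0$. As $d\to0$,
$$\beta_N\to\frac C{A_2-A_1},\qquad \beta_2\to C\,\frac{A_2-2A_1}{A_2-A_1}.$$
Both limits are positive, because $A_2/A_1=(2N-1)/3>2$. So $G$ is a probability distribution for small $d$. Moreover, uniformly on $[0,\epsilon_d]$,
$$\tfrac12T''(\epsilon)\longrightarrow C'=\frac{C}{A_2-A_1}\sum_{j<N}j(j-1)^2>0 .$$
Consequently $T(\epsilon)=\{C'+o(1)\}(\epsilon-d^2)(\epsilon-2d^2)$ on this interval.

There are thus exactly two solutions: a strict local maximum at $\epsilon=d^2$ and a saddle point at $\epsilon=2d^2$. Since $\epsilon_d/d^2\to\infty$, the integral of $T/(1-\epsilon)$ over $[d^2,\epsilon_d]$ is positive for small $d$. The limit of $\mathcal L$ at the end of the curve, where $\mu\to\infty$, then exceeds all its values on the curve, including the one at $\epsilon=0$. A global maximizer would have to be one of those points, so none exists.

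Fix such a $d$. The conclusions depend only on the positivity of $T''$ on $[0,\epsilon_d]$, on the signs of $T$ at three points, and on the last strict inequality. All of these persist under small changes of $G$. We may therefore replace $G$ by a distribution arising from a sample. ∎

## References

Amiguet M., Marazzi A., Valdora M. and Yohai V.J. (2017). Robust estimators for generalized linear models with a dispersion parameter. arXiv:1703.09626.

Anscombe F.J. (1950). Sampling theory of the negative binomial and logarithmic series distributions. Biometrika, 37, 358–382.

Cuesta-Albertos J.A., Matrán C. and Mayo-Iscar A. (2008). Trimming and likelihood: robust location and dispersion estimation in the elliptical model. Annals of Statistics, 36, 2284–2318.

Dai H., Bao Y. and Bao M. (2013). Maximum likelihood estimate for the dispersion parameter of the negative binomial distribution. Statistics & Probability Letters, 83, 21–27.

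del Castillo J. (1994). The singly truncated normal distribution: a non-steep exponential family. Annals of the Institute of Statistical Mathematics, 46, 57–66.

Efron B. and Hinkley D.V. (1978). Assessing the accuracy of the maximum likelihood estimator: observed versus expected Fisher information. Biometrika, 65, 457–483.

Fisher R.A. (1941). The negative binomial distribution. Annals of Eugenics, 11, 182–187.

Hartley H.O. (1958). Maximum likelihood estimation from incomplete data. Biometrics, 14, 174–194.

Levin B. and Reeds J. (1977). Compound multinomial likelihood functions are unimodal: proof of a conjecture of I. J. Good. Annals of Statistics, 5, 79–87.

Louis T.A. (1982). Finding the observed information matrix when using the EM algorithm. Journal of the Royal Statistical Society, Series B, 44, 226–233.

Neuman E. and Sándor J. (2010). On some inequalities involving trigonometric and hyperbolic functions with emphasis on the Cusa–Huygens, Wilker, and Huygens inequalities. Mathematical Inequalities & Applications, 13, 715–723.

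Simonsen W. (1976). On the solution of a maximum-likelihood equation of the negative binomial distribution. Scandinavian Actuarial Journal, 220–231. Correction in the same journal (1980).

Yang Y., Dousti Mousavi N., Yu Z. and Yang J. (2024). From Poisson observations to fitted negative binomial distribution. arXiv:2404.07457, revised 2026.
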